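\documentclass[oneside,american]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{babel}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}

\begin{document}
\title[A pointwise proof for the Ulrich--Wood sampler]{A pointwise proof of the
uniform efficiency of the Ulrich--Wood sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power recently found the exact worst-case acceptance probability of the
Ulrich--Wood sampler for the von Mises--Fisher distribution. This note gives a
simpler proof of his theorem. Once the underlying beta variable has been drawn,
raising the concentration can only lower the chance of acceptance. The worst
case can therefore be read off from the acceptance test, without any analysis of
the target's normalising constant or moments.
\end{abstract}

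\maketitle

\section{The sampling problem}

Fix an integer $n\geq1$, a direction $\mu\in\mathbb{S}^{n}\subset\mathbb{R}^{n+1}$
and a concentration $\kappa\geq0$. The von Mises--Fisher law is the uniform law
on $\mathbb{S}^{n}$ reweighted by $\exp(\kappa\mu^{\top}x)$. The weight involves
only the coordinate $t=\mu^{\top}x$, so the direction of the component
orthogonal to $\mu$ remains uniform and independent of $t$, and only $t$ is
difficult to simulate. Before reweighting, this coordinate has density
\[
h_{n}(t)=c_{n}(1-t^{2})^{n/2-1}\quad\text{on }(-1,1),\qquad
c_{n}=\frac{\Gamma\left(\frac{n+1}{2}\right)}{\sqrt{\pi}\,\Gamma\left(\frac{n}{2}\right)}.
\]
Writing $t=\tanh\psi$ turns $h_{n}$ into $c_{n}(\cosh\psi)^{-n}$, and so the
density to be sampled is
\[
p(\psi)\propto\exp(\kappa\tanh\psi)\,(\cosh\psi)^{-n},\qquad\psi\in\mathbb{R}.
\]

\subsection{The Ulrich--Wood proposal}

We use Power's description \cite{power} of the rejection sampler of Ulrich and
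Wood \cite{ulrich,wood}. Draw $B$ with density $h_{n}$, that is, with
$(1+B)/2\sim\mathsf{Beta}\left(\frac{n}{2},\frac{n}{2}\right)$, and propose
\[
\Psi=\psi_{0}+\tanh^{-1}B,\qquad
\psi_{0}=\tfrac{1}{2}\sinh^{-1}(2\kappa/n).
\]
The proposal has density $q(\psi)=c_{n}(\cosh(\psi-\psi_{0}))^{-n}$. It is
accepted with probability
\begin{equation}\label{eq:test}
R=\exp\bigl(\kappa(\tanh\Psi-\tanh\psi_{0})\bigr)
\left(\frac{\cosh\psi_{0}\,\cosh(\Psi-\psi_{0})}{\cosh\Psi}\right)^{n},
\end{equation}
which is the ratio $p/q$ at $\Psi$, divided by its value at $\psi_{0}$. The
sampler is valid because $R\leq1$, as the proof below shows along the way.

It is convenient to measure concentration by $\rho=\tanh\psi_{0}$. Then
\begin{equation}\label{eq:rho}
\kappa=n\sinh\psi_{0}\cosh\psi_{0}=\frac{n\rho}{1-\rho^{2}},
\end{equation}
and $\rho$ increases from $0$ towards $1$ as $\kappa$ runs through $[0,\infty)$.

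\subsection{Uniform efficiency}

Write $\alpha_{n}(\kappa)=\mathbf{E}[R]$ for the overall probability of
acceptance.

\begin{thm}[Power \cite{power}]
In each dimension $n\geq1$,
\[
\inf_{\kappa\geq0}\alpha_{n}(\kappa)=L_{n}:=
\frac{\Gamma\left(\frac{n+1}{2}\right)}{2\sqrt{\pi}}\left(\frac{2e}{n}\right)^{n/2},
\]
and $L_{1}<L_{2}<\cdots$. In particular,
\[
\alpha_{n}(\kappa)\geq L_{1}=\sqrt{\frac{e}{2\pi}}=0.657744\ldots
\]
for all $n\geq1$ and $\kappa\geq0$, and $L_{1}$ is the infimum over both
parameters.
\end{thm}

\begin{proof}
\emph{Pointwise monotonicity in $\kappa$.} The addition formulae for $\tanh$ and
$\cosh$ give
\[
\tanh\Psi-\tanh\psi_{0}=\frac{(1-\rho^{2})B}{1+\rho B},\qquad
\frac{\cosh\Psi}{\cosh\psi_{0}\,\cosh(\Psi-\psi_{0})}=1+\rho B.
\]
By \eqref{eq:rho}, the test \eqref{eq:test} therefore reads
\begin{equation}\label{eq:key}
R=a(\rho B),\qquad
a(s):=(1+s)^{-n}\exp\left(\frac{ns}{1+s}\right),\quad s>-1.
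\end{equation}
Since $(\log a)'(s)=-ns/(1+s)^{2}$, the function $a$ decreases from $a(0)=1$ as
$s$ moves away from $0$ in either direction. Hence, whatever the value of
$B\in(-1,1)$,
\[
1\geq a(\rho B)\downarrow a(B)\qquad\text{as }\rho\uparrow1.
\]
The law of $B$ does not depend on $\kappa$, so bounded convergence gives
$\inf_{\kappa\geq0}\alpha_{n}(\kappa)=\mathbf{E}[a(B)]$.

\smallskip
\noindent\emph{The value of the infimum.} Put $z=(1-b)/(1+b)$, so that
$b/(1+b)=(1-z)/2$ and $\mathrm{d}b/(1-b^{2})=-\mathrm{d}z/(2z)$. Then
\begin{align*}
\mathbf{E}[a(B)]
&=c_{n}\int_{-1}^{1}\exp\left(\frac{nb}{1+b}\right)
\left(\frac{1-b}{1+b}\right)^{n/2}\frac{\mathrm{d}b}{1-b^{2}}\\
&=\frac{c_{n}}{2}\int_{0}^{\infty}e^{n(1-z)/2}z^{n/2-1}\,\mathrm{d}z
=\frac{c_{n}}{2}\,\Gamma\left(\frac{n}{2}\right)\left(\frac{2e}{n}\right)^{n/2}
=L_{n}.
\end{align*}

\smallskip
\noindent\emph{Monotonicity in $n$.} Let $x=n/2$, so that
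$2\sqrt{\pi}\,L_{n}=\Gamma(x+\frac{1}{2})\exp(x-x\log x)$. Euler's beta integral,
in the variable $e^{-u}$, and the inequality $2\sinh(u/2)>u$ give
\begin{equation}\label{eq:wallis}
\frac{\sqrt{\pi}\,\Gamma(x+\frac{1}{2})}{\Gamma(x+1)}
=\int_{0}^{\infty}\frac{e^{-(x+1/4)u}}{\sqrt{2\sinh(u/2)}}\,\mathrm{d}u
<\int_{0}^{\infty}\frac{e^{-(x+1/4)u}}{\sqrt{u}}\,\mathrm{d}u
=\sqrt{\frac{\pi}{x+\frac{1}{4}}}.
\end{equation}
By concavity, the mean of $\log$ over $[x,x+\frac{1}{2}]$ is at most its value at
the midpoint. Thus
\[
\log\frac{L_{n+1}}{L_{n}}
=\log\frac{\Gamma(x+1)}{\Gamma(x+\frac{1}{2})}-\int_{x}^{x+1/2}\log u\,\mathrm{d}u
>\tfrac{1}{2}\log(x+\tfrac{1}{4})-\tfrac{1}{2}\log(x+\tfrac{1}{4})=0.
\]
The smallest term of the sequence is therefore $L_{1}=\sqrt{e/(2\pi)}$.
\end{proof}

\subsection{Comments}
\begin{enumerate}
\item The proof in \cite{power} averages first. It expresses $\alpha_{n}$ through
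the normalising constant of $p$, differentiates in $\kappa$, and finds the sign
of the derivative by bounding the mean of the target, using integration by parts
and the Cauchy--Schwarz inequality. The limit $\kappa\to\infty$ is then a second
argument, and the envelope inequality $R\leq1$ is a third; the dominating
function for the former and the verification of the latter are left to the
reader. Here all three follow from the sign of $(\log a)'$. This is the main
saving. The step in $n$ is not shorter than the one in \cite{power}, but it
needs only Euler's integrals, in place of a quoted representation of the digamma
function.

\item The pointwise comparison says more than the comparison of averages. Fix
$n$, and run the samplers for all $\kappa$ on one i.i.d.\ sequence
$(B_{i},U_{i})$, with $U_{i}$ uniform on $(0,1)$ and independent of $B_{i}$. The
number of proposals used is
\[
N_{\kappa}=\min\{i:U_{i}\leq a(\rho B_{i})\}.
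\]
On every realisation, this is non-decreasing in $\kappa$ and at most
$\min\{i:U_{i}\leq a(B_{i})\}$. The latter is a single geometric variable, with
mean $1/L_{n}\leq\sqrt{2\pi/e}$.
\end{enumerate}

\section{Acknowledgements}

The theorem, the hyperbolic form of the sampler and the reduction of the worst
case to a gamma integral are due to Power \cite{power}. The shape of the test in
\eqref{eq:key} is old: with $y=1/(1+s)$ one has $a(s)=(ye^{1-y})^{n}$, and for
$n=1$ this is the test of Best and Fisher \cite{bestfisher}, whose limiting
efficiency of about $66\%$ is well known. Kent, Ganeiber and Mardia \cite{kgm}
note that the two samplers essentially coincide on the circle, and use an
envelope inequality of the same type for the Bingham distribution. The
contribution here is to compare different concentrations at the same value of
$B$, which I have not seen done before.

Inequality \eqref{eq:wallis} is Kazarinoff's bound for the Wallis ratio
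\cite{kazarinoff}; see \cite{qi} for its history. The $\sinh$ form of the beta
integral is a standard device in the asymptotics of gamma ratios
\cite{frenzen}, and the inequality $\sinh u>u$ also underlies the digamma
argument of \cite{power}.

\end{document}
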